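\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\Jreg}{J_{\mathrm{reg}}}
\newcommand{\dv}{\nabla\!\cdot}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\title{A chain-rule proof of the residual inequality for reaction-diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The solution of a reaction-diffusion equation can be approximated by moving its initial density with a learned velocity while the reaction changes the mass. For non-increasing reaction rates, Hou and Li bound the generalized Kullback--Leibler (KL) divergence between the approximation and the solution by the self-consistency residual of the velocity. Their proof rests on an exact entropy identity, obtained from four separate computations and five integrations by parts. In this work, we prove the same theorem, with the same hypotheses and constants, without that identity. We apply to the KL density one first-order linear operator, formed from the candidate velocity and the exact growth rate. The chain rule gives a pointwise inequality, which is then integrated with a single use of the divergence theorem. As a by-product, the error bound needs no decay assumption on the approximation when the exact solution obeys its mass balance.
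\end{abstract}

\section{Introduction}\label{sec:intro}

Equations of the form
\begin{equation}\label{eq:rd}
  \partial_t\rho+\dv(\rho\,b)=\gamma\Delta\rho+g(t,x,\rho)\,\rho,\qquad \rho(0)=\rho_0,
\end{equation}
govern a positive density $\rho$ on $[0,T]\times\R^d$ under a drift $b$, a diffusion constant $\gamma>0$ and a growth rate $g$. They include the Fisher--KPP equation and the Wasserstein--Fisher--Rao gradient flow of the Kullback--Leibler (KL) divergence. Hou and Li~\cite{houli} approximate $\rho$ by the density $\mu$ of weighted particles that follow a learned velocity $v$. They train $v$ to be self-consistent, that is, to agree with $b-\gamma\nabla\log\mu$. Their main theorem~\cite[Theorem~2.5]{houli} justifies this choice: the residual of the self-consistency condition controls the generalized KL divergence of $\mu$ from $\rho$.

The proof in~\cite[Appendix~B]{houli} has several stages. First, the equation for $\mu$ is rewritten as a perturbed second-order equation. Second, the time derivative of the divergence is split into drift, diffusion, residual and reaction parts. After five integrations by parts, the drift terms cancel and the diffusion terms combine into a Fisher information, while the reaction terms are regrouped by adding and subtracting a mixed term. Finally, the resulting identity is estimated.

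In this paper we replace the first two stages by one application of the chain rule. With $u=\mu/\rho$, the integrand of the KL divergence is $(\log u)\,\mu+(1-u)\,\rho$. Any first-order linear operator acts on this expression as if the coefficients $\log u$ and $1-u$ were constants. We choose the operator
\[
  Lf=\partial_tf+\dv(f\,v)-g(t,x,\rho)\,f,
\]
which takes its velocity from the equation for $\mu$ and its rate from the equation for $\rho$. Then $L\mu$ contains only the difference of the rates, and its contribution has a sign. Likewise, $L\rho$ contains only the difference of the velocities, and this is the one term left to estimate. Our contributions are:
\begin{itemize}
  \item a pointwise form of the residual inequality, which gives both parts of the theorem of Hou and Li by integration (Section~\ref{sec:pointwise});
  \item a version of the theorem in which the decay assumption is replaced by the mass balance of the exact solution (Section~\ref{sec:nodecay}).
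\end{itemize}
The first does not depend on the second.

\paragraph{Related work.} Self-consistency was formulated for the Fokker--Planck equation by Shen et al.~\cite{shen2022}. For mass-conserving equations, KL bounds in terms of the residual are due to Boffi and Vanden-Eijnden~\cite[Proposition~1]{boffi}, Shen and Wang~\cite{shenwang}, Lu et al.~\cite{lu} and Wu and Liao~\cite{wuliao}. The shortest earlier argument that we know, and the closest to ours, writes both equations in transport form and shows that the derivative of the KL divergence is $\int\mu\,w\cdot\nabla\log u\dd x$, where $w$ is the difference of the two velocities; see~\cite{boffi}, \cite[Section~2.4]{albergo} and~\cite[Appendix~A.1]{lu}. That argument discards one term by conservation of mass, integrates each of the two equations by parts and merges the results. We take the transport form from these works and arrive at the same integrand. With the operator $L$, only one transport term appears, conservation of mass is not used, and the reaction terms need no regrouping.

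The chain rule for nonlinear functions of a transported quantity is classical and underlies the renormalized solutions of DiPerna and Lions~\cite{dipernalions}. Its use for $\rho\,\phi(\mu/\rho)$ in the presence of a growth term comes from the general relative entropy method of Michel, Mischler and Perthame~\cite{mmp}, in which $\mu$ and $\rho$ solve the same linear equation. Here they solve different nonlinear equations, and we compare each with one intermediate linear equation. Entropy bounds for Fokker--Planck equations under explicit integrability conditions were proved by Bogachev, R\"ockner and Shaposhnikov~\cite{brs}; Section~\ref{sec:nodecay} is in that spirit.

Section~\ref{sec:results} states the hypotheses and the results, and Section~\ref{sec:conclusion} discusses their scope. Appendix~\ref{app:proof} contains the complete proof of the theorem. Appendix~\ref{app:cutoff} treats the version without the decay assumption.

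\section{The residual inequality}\label{sec:results}

We recall the setting and the theorem of~\cite{houli} (Sections~\ref{sec:setting} and~\ref{sec:stability}). We then state the pointwise inequality behind our proof (Section~\ref{sec:pointwise}) and a further consequence of the same computation (Section~\ref{sec:nodecay}).

\subsection{Problem setting}\label{sec:setting}

\begin{assumption}\label{ass:data}
The data $b$ and $\rho_0>0$ are smooth, and $M_0:=\int\rho_0\dd x<\infty$. Equation~\eqref{eq:rd} has a smooth solution $\rho>0$ on $[0,T]$, unique among positive solutions that are $C^2$ in $x$ and piecewise $C^1$ in $t$. The function $g(t,x,r)$, $r>0$, is continuous and of class $C^2$ in $(x,r)$. As a function of $\log r$, it is locally Lipschitz and non-increasing.
\end{assumption}

In transport form, \eqref{eq:rd} reads
\begin{equation}\label{eq:rho}
  \partial_t\rho+\dv(\rho\,v_\rho)=g_\rho\,\rho,\qquad
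  v_\rho:=b-\gamma\nabla\log\rho,\qquad g_\rho:=g(t,x,\rho).
\end{equation}

\begin{definition}[Admissible velocity and induced density]\label{def:admissible}
We call $v:[0,T]\times\R^d\to\R^d$ \emph{admissible} if $\nabla v$ is bounded and $[0,T]$ splits into finitely many windows, on each of which $v$ and its spatial derivatives of order at most three extend continuously to the closed window. The \emph{induced density} $\mu=\mu[v]$ is the positive classical solution of
\begin{equation}\label{eq:mu}
  \partial_t\mu+\dv(\mu\,v)=g_\mu\,\mu,\qquad \mu(0)=\rho_0,\qquad g_\mu:=g(t,x,\mu).
\end{equation}
\end{definition}

The induced density is constructed by solving a scalar ODE for $\log\mu$ along each trajectory of $v$. We use nothing about this construction. Our proofs apply to any positive solution of \eqref{eq:mu} that is continuous on $[0,T]\times\R^d$ and $C^1$ on each window.

\subsection{Stability of the induced density}\label{sec:stability}

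As in~\cite{houli}, the mass $M_\mu(t):=\int\mu_t\dd x$ is assumed finite, where $\mu_t=\mu(t,\cdot)$. The residual and the training objective are
\[
  R_v:=v-b+\gamma\nabla\log\mu,\qquad
  F(t):=\int\mu_t\,|R_v|^2\dd x,\qquad
  \Jreg(v):=\int_0^T\frac{F(t)}{M_\mu(t)}\dd t .
\]
With $\phi(s):=s\log s-s+1\ge0$, the KL density and the generalized KL divergence are
\[
  \Xi:=\rho\,\phi(\mu/\rho),\qquad \Ent(t):=\KL(\mu_t\|\rho_t)=\int\Xi\dd x .
\]

\begin{assumption}[Decay at infinity, {\cite[Assumption~B.1]{houli}}]\label{ass:decay}
The tails of $\rho$ and $\mu$ are small enough to permit differentiation of $\Ent$ under the integral sign, and integration by parts on $\R^d$ without boundary terms.
\end{assumption}

\begin{theorem}[Residual inequality, {\cite[Theorem~2.5]{houli}}]\label{thm:main}
Let $v$ be admissible and $\mu=\mu[v]$, and suppose that Assumptions~\ref{ass:data} and~\ref{ass:decay} hold.
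\begin{enumerate}
  \item[(i)] At almost every time $t$,
  \begin{equation}\label{eq:rate}
    \frac{\mathrm d}{\mathrm dt}\KL(\mu_t\|\rho_t)
    \le\frac1{4\gamma}\int\mu_t\,|R_v|^2\dd x+\int g(t,x,\rho_t)\,\rho_t\,\phi(\mu_t/\rho_t)\dd x .
  \end{equation}
  \item[(ii)] If $G(t):=\sup_x[g(t,x,\rho(t,x))]_+$ is integrable on $(0,T)$, then
  \begin{equation}\label{eq:bound}
    \sup_{0\le t\le T}\KL(\mu_t\|\rho_t)\le\frac{C_G}{4\gamma}\,\Jreg(v),\qquad
    C_G:=\sup_{0\le s\le t\le T}M_\mu(s)\,e^{\int_s^tG(\tau)\dd\tau}.
  \end{equation}
\end{enumerate}
\end{theorem}

Part (i) presupposes, here as in~\cite{houli}, that its right-hand side is defined.

\subsection{A pointwise inequality}\label{sec:pointwise}

Write $u:=\mu/\rho$. The KL density is a combination of $\mu$ and $\rho$, and we define $Q$ as the same combination of their fluxes:
\begin{equation}\label{eq:XiQ}
  \Xi=(\log u)\,\mu+(1-u)\,\rho,\qquad
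  Q:=(\log u)\,\mu\,v+(1-u)\,\rho\,v_\rho .
\end{equation}

\begin{proposition}[Pointwise residual inequality]\label{prop:pointwise}
Let Assumption~\ref{ass:data} hold and let $v$ be admissible. Inside each window,
\begin{equation}\label{eq:pointwise}
  \partial_t\Xi+\dv Q\;\le\;\frac{1}{4\gamma}\,\mu\,|R_v|^2+g_\rho\,\Xi .
\end{equation}
\end{proposition}

Integrating \eqref{eq:pointwise} in space gives Theorem~\ref{thm:main}(i), and Gr\"onwall's inequality gives part (ii) (Appendix~\ref{app:proof}). From Assumption~\ref{ass:decay} we use exactly two facts:
\begin{enumerate}
  \item[(a)] $\Ent$ is absolutely continuous, with $\Ent'=\int\partial_t\Xi\dd x$ for almost every $t$;
  \item[(b)] for almost every $t$, the flux of $Q$ through the sphere $|x|=r$ tends to zero as $r\to\infty$.
\end{enumerate}
Neither strengthens the hypothesis of~\cite{houli}. Fact (a) is used there to compute $\Ent'$ and to integrate it in time. The five boundary terms discarded there add up to the single term in (b), because
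\[
  Q=(\log u)\,(\mu b-\gamma\nabla\mu+\mu R_v)+(1-u)\,(\rho b-\gamma\nabla\rho).
\]

\subsection{Stability without the decay assumption}\label{sec:nodecay}

Assumption~\ref{ass:decay} concerns the tails of $\mu/\rho$, so it has to be checked for each learned velocity. Since $L$ is built on $v$, it commutes with cutoffs that move with $v$. This allows us to assume instead the mass balance of the exact solution:
\begin{equation}\label{eq:balance}
  g_\rho\,\rho\in L^1\bigl((0,T)\times\R^d\bigr),\qquad
  \int\rho_t\dd x=M_0+\int_0^t\!\!\int g_\rho\,\rho\dd x\dd s\quad\text{for all }t\in[0,T].
\end{equation}

\begin{proposition}[Residual inequality under mass balance]\label{prop:nodecay}
Let Assumption~\ref{ass:data} and \eqref{eq:balance} hold, and let $v$ be admissible with $\sup_tM_\mu(t)<\infty$. Then Theorem~\ref{thm:main}(ii) holds without Assumption~\ref{ass:decay}. So does part (i), provided that $\Jreg(v)<\infty$ and $g_\rho\,\Xi\in L^1((0,T)\times\R^d)$.
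\end{proposition}

The condition on $M_\mu$ holds whenever $C_G$ is finite. For a bounded solution of the Fisher--KPP equation, the proposition gives \eqref{eq:bound} for every admissible velocity (Appendix~\ref{app:kpp}).

\section{Conclusion and discussion}\label{sec:conclusion}

We proved the residual inequality by applying one first-order operator to the KL density. The second-order equation for $\mu$, the cancellation of the drift, the Fisher information and the regrouping of the reaction terms are no longer needed. The drift and the diffusion enter only through the algebraic relation $R_v=(v-v_\rho)+\gamma\nabla\log u$, and $\mu$ is differentiated only once.

The proof remains a relative-entropy argument. The sign supplied by the monotonicity of $g$, an elementary quadratic inequality and the final Gr\"onwall step also appear in~\cite{houli}, and we claim no novelty for them. The main limitation of the theorem is unchanged: when the growth rate is unbounded above in space, \eqref{eq:rate} does not close into a bound on the divergence.

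\section*{Declaration of generative AI use}
This paper was written by an AI model, Anthropic's Claude.

\appendix

\section{Proof of the residual inequality}\label{app:proof}

We prove Proposition~\ref{prop:pointwise} and then integrate it.

\subsection{The chain rule}\label{app:chain}

\begin{proof}[Proof of Proposition~\ref{prop:pointwise}]
Set $Lf:=\partial_tf+\dv(fv)-g_\rho f$ and $w:=v-v_\rho$. Equations \eqref{eq:mu} and \eqref{eq:rho} say that
\[
  L\mu=(g_\mu-g_\rho)\,\mu,\qquad L\rho=\dv(\rho w).
\]
When a first derivative $\partial$ is applied to $\Xi=(\log u)\,\mu+(1-u)\,\rho$, the coefficients contribute $\mu\,\partial u/u-\rho\,\partial u=0$. Since $L$ is linear and of first order,
\begin{equation}\label{eq:chain}
  L\Xi=(\log u)\,L\mu+(1-u)\,L\rho\;\le\;(1-u)\,\dv(\rho w),
\end{equation}
where $(\log u)(g_\mu-g_\rho)\le0$ because $g$ is non-increasing in the density. Subtract $\dv\bigl((1-u)\rho w\bigr)$ from both sides. As $\Xi v-(1-u)\rho w=Q$, we obtain
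\[
  \partial_t\Xi+\dv Q-g_\rho\,\Xi\;\le\;\rho\,w\cdot\nabla u
  \;=\;\mu\,w\cdot\nabla\log u
  \;\le\;\frac{\mu}{4\gamma}\,\bigl|w+\gamma\nabla\log u\bigr|^2 ,
\]
by $4\,p\cdot q\le|p+q|^2$. This is \eqref{eq:pointwise}, since $w+\gamma\nabla\log u=R_v$.
\end{proof}

\subsection{From the pointwise inequality to the theorem}\label{app:integrate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Integrate \eqref{eq:pointwise} over the ball $|x|<r$ and let $r\to\infty$. By the divergence theorem and facts (a) and (b), the left-hand side tends to $\Ent'(t)$ for almost every $t$. This gives \eqref{eq:rate}.

(ii) Since $\Xi\ge0$, we may replace $g_\rho$ by $G(t)$ in \eqref{eq:pointwise}. The same integration gives $\Ent'\le G\,\Ent+F/(4\gamma)$. As $\Ent(0)=0$, Gr\"onwall's inequality and the definition of $C_G$ yield
\begin{equation}\label{eq:gronwall}
  \Ent(t)\le\frac1{4\gamma}\int_0^te^{\int_s^tG(\tau)\dd\tau}F(s)\dd s
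  \le\frac{C_G}{4\gamma}\int_0^T\frac{F(s)}{M_\mu(s)}\dd s ,
\end{equation}
which is \eqref{eq:bound}.
\end{proof}

\section{Cutoffs carried by the flow}\label{app:cutoff}

This appendix concerns Section~\ref{sec:nodecay} only and is not needed for Theorem~\ref{thm:main}.

\subsection{Setting}\label{app:cutoff_setting}

Fix a radially non-increasing $\eta\in C_c^\infty(\R^d)$ with $\eta=1$ near the origin. Because $\nabla v$ is bounded, the flow $\Phi_t$ of $v$ consists of diffeomorphisms of $\R^d$, and $|\nabla\Phi_t^{-1}|\le e^{T\sup|\nabla v|}$. The functions $\eta_n(t,x):=\eta\bigl(\Phi_t^{-1}(x)/n\bigr)$ therefore satisfy
\[
  \partial_t\eta_n+v\cdot\nabla\eta_n=0,\qquad |\nabla\eta_n|\le C/n,\qquad 0\le\eta_n\uparrow1 .
\]
Each $\eta_n$ has compact support in $[0,T]\times\R^d$, and $L(\eta_n^2f)=\eta_n^2\,Lf$. We put
\[
  \Xi_n:=\eta_n^2\,\Xi+(1-\eta_n^2)\,\rho\ge0,\qquad
  \Ent_n:=\int\Xi_n\dd x,\qquad
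  F_n:=\int\mu\,\bigl|\eta_nR_v+2\gamma\nabla\eta_n\bigr|^2\dd x .
\]

\subsection{The localized inequality}\label{app:localized}

\begin{proof}[Proof of Proposition~\ref{prop:nodecay}]
We may assume $\Jreg(v)<\infty$. Since $M_\mu$ is bounded, both $\mu$ and $\mu|R_v|^2$ are then integrable on $(0,T)\times\R^d$.

The function $\Xi_n-\rho=\eta_n^2(\Xi-\rho)$ is continuous, compactly supported and $C^1$ on each window. By \eqref{eq:chain}, it satisfies $L(\Xi_n-\rho)\le-\eta_n^2u\,\dv(\rho w)$. Integration over $\R^d$ produces no boundary term, and $4\,p\cdot q\le|p+q|^2$ gives
\begin{align*}
  \frac{\mathrm d}{\mathrm dt}\int(\Xi_n-\rho)\dd x-\int g_\rho\,(\Xi_n-\rho)\dd x
  &\le\int\rho\,w\cdot\nabla(\eta_n^2u)\dd x\\
  &=\int\mu\,(\eta_nw)\cdot(\eta_n\nabla\log u+2\nabla\eta_n)\dd x
  \le\frac{F_n}{4\gamma}.
\end{align*}
Adding the mass balance \eqref{eq:balance}, we find that $\Ent_n$ is absolutely continuous and
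\begin{equation}\label{eq:localized}
  \Ent_n'\le\frac{F_n}{4\gamma}+\int g_\rho\,\Xi_n\dd x\qquad\text{for almost every }t.
\end{equation}
As $n\to\infty$, dominated convergence gives $F_n\to F$ in $L^1(0,T)$. Moreover, $\Ent_n(t)\to\Ent(t)\in[0,\infty]$ for every $t$, by monotone convergence for $\eta_n^2\Xi$ and dominated convergence for $(1-\eta_n^2)\rho$. In particular, $\Ent_n(0)\to0$.

For part (ii), we bound the last term of \eqref{eq:localized} by $G\,\Ent_n$, apply Gr\"onwall's inequality and let $n\to\infty$. The result is \eqref{eq:gronwall}.

For part (i), let $H\in L^1(0,T)$ denote the right-hand side of \eqref{eq:rate}. We integrate \eqref{eq:localized} over $[s,t]$ and pass to the limit, using $|g_\rho\Xi_n|\le|g_\rho|(\Xi+\rho)$. This gives $\Ent(t)\le\Ent(s)+\int_s^tH\dd\tau$, and the case $s=0$ shows that $\Ent$ is finite. Thus $\Ent(t)-\int_0^tH\dd\tau$ is non-increasing, so $\Ent$ is differentiable almost everywhere with $\Ent'\le H$.
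\end{proof}

\subsection{The mass balance and the Fisher--KPP equation}\label{app:kpp}

A sufficient condition for \eqref{eq:balance} is
\begin{equation}\label{eq:sufficient}
  \Bigl(1+|g_\rho|+\frac{|b|}{1+|x|}\Bigr)\rho\in L^1\bigl((0,T)\times\R^d\bigr).
\end{equation}
Indeed, testing \eqref{eq:rd} with $\zeta_n(x):=\eta(x/n)$ gives
\[
  \int\zeta_n\rho_t\dd x=\int\zeta_n\rho_0\dd x+\int_0^t\!\!\int\bigl(b\cdot\nabla\zeta_n+\gamma\Delta\zeta_n+g_\rho\zeta_n\bigr)\rho\dd x\dd s .
\]
The functions $(1+|x|)\,|\nabla\zeta_n|$ and $\Delta\zeta_n$ are uniformly bounded and tend to zero pointwise, while $\zeta_n\uparrow1$. Letting $n\to\infty$ gives \eqref{eq:balance}.

Now let $b=0$ and $g=k(1-r/K)$ with $k,K>0$, and suppose that $\rho$ is bounded. Then $g_\rho$ is bounded, and the maximum principle gives $\rho_t\le e^{kt}e^{\gamma t\Delta}\rho_0$, so \eqref{eq:sufficient} holds. For any admissible $v$,
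\[
  \frac{\mathrm d}{\mathrm dt}\int\eta_n\,\mu\dd x=\int\eta_n\,g_\mu\,\mu\dd x\le k\int\eta_n\,\mu\dd x ,
\]
and hence $M_\mu(t)\le M_0e^{kt}$. Since $G\le k$, Proposition~\ref{prop:nodecay} yields
\[
  \sup_{0\le t\le T}\KL(\mu_t\|\rho_t)\le\frac{M_0\,e^{kT}}{4\gamma}\,\Jreg(v)\qquad\text{for every admissible }v.
\]
This is the bound obtained in~\cite[Appendix~B.4]{houli} under Assumption~\ref{ass:decay}.

\end{document}
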